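# How Late Are the Final Iterations? Worst-Case Convergence of ML-EM at a Fixed Asymptotic Rate

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For PET problems with a full-rank system matrix, positive counts and a strictly positive maximum likelihood (ML) image, Hero and Fessler showed that the logarithm of the ML-EM iterates eventually converges monotonically in a weighted Euclidean norm, with asymptotic convergence factor $\rho<1$. We determine how much $\rho$ says about the earlier iterations. Suppose that $\rho\le 1-\lambda$, where $\lambda$ is below a small absolute constant, and that every pixel starts within a factor two of its ML value. Over all such problems, of all sizes, the worst normalized Kullback-Leibler error after $k$ iterations is $k^{-\Theta(\lambda^{2/3})}$, up to absolute constant factors. Suppose also that there are at most $p$ pixels, that the initial image is uniform, and that the detection probabilities lie in $[1/2,1]$. Then in the worst case monotone convergence begins after $p^{1-\Theta(\lambda^{2/3})}$ iterations, and the norm first grows by a factor $p^{1/2-\Theta(\lambda^{2/3})}$, both up to fixed powers of $\lambda$. The lower bounds come from explicit examples with noiseless data and synthetic system matrices.

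## I. INTRODUCTION

The ML-EM algorithm [11, 9] is the standard iteration for maximum likelihood reconstruction in emission tomography. Near a strictly positive ML image its speed is governed by the convergence factor $\rho$, the largest fraction of missing information [5]. Hero and Fessler [7] studied when the iterates of an EM-type algorithm approach their limit monotonically in a norm. For a linear Gaussian model they proved contraction at rate $\rho$ from the first step. For PET they proved that the logarithmic error contracts in a weighted Euclidean norm from some iteration $M$ onwards [7, Thm. 4]. Their theorem leaves open how large $M$ can be, how far the norm can rise before then, and whether $\rho$ controls the error at a given iteration.

Later work does not settle these questions. The Kullback-Leibler (KL) error decreases at every step [4, 13]. The likelihood gap after $k$ steps is at most the initial KL error divided by $k+1$; see Zhao [14] and also [1]. Zhao bounds the distance to the solution set as well, with problem-dependent constants. Geometric bounds for EM are known when the missing information is bounded throughout a region containing the iterates [8], or under smoothness and a logarithmic Sobolev inequality [3]. These hypotheses concern more than the single number $\rho$. For entropic mirror descent, [12] shows exponential sensitivity to the initial point, which is a different matter from slow convergence to a well-conditioned interior optimum.

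In this paper we fix a bound $\rho\le1-\lambda$, with $\lambda$ small, and study the worst case over initial images within a factor two of a strictly positive ML image. The linearized theory suggests that about $\lambda^{-1}\ln(1/\delta)$ iterations bring the normalized KL error below a small $\delta$. We show that the worst case over all problem sizes is $\delta^{-\Theta(\lambda^{-2/3})}$ iterations. The same upper and lower bounds show that the exponent in the $O(1/k)$ likelihood bound improves by order $\lambda^{2/3}$ and no more. The upper bound pairs the logarithmic error with a test image and uses the range of the adjoint system matrix, as in the source-condition analysis of entropic methods [2]. The lower bound is a chain of stages, each prolonging the next, a design used for other algorithms in [6, 10]. In our chain almost all of the KL error must survive each stage, and the size of the loss gives the exponent $2/3$.

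We then return to convergence in norm. For uniform initial images and comparable detection probabilities we find the worst onset $M$ and the worst growth of the norm of [7] in terms of the number of pixels. We also show that the weighted $\ell^r$ norm of the logarithmic error has a dimension-free bound only for $r$ up to $1+\Theta(\lambda^{2/3})$.

## II. THE ALGORITHM IN NORMALIZED FORM

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. We write $x_\pm=\max(\pm x,0)$ and
$$h(x)=x-1-\ln x .$$
The elementary inequalities for $h$ that we need are collected in Lemma 7 (Appendix A).

### II.a: The PET Model

Let $P_{d|b}\ge0$ be the probability that an emission in pixel $b$ is recorded at detector $d$. Put $P_b=\sum_dP_{d|b}$ and $\mu_d(\theta)=\sum_bP_{d|b}\theta_b$. Given counts $Y_d$, the log-likelihood is $\mathcal L(\theta)=\sum_d[Y_d\ln\mu_d(\theta)-\mu_d(\theta)]$, and the ML-EM algorithm is
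$$\theta_b^{k+1}=\frac{\theta_b^k}{P_b}\sum_d\frac{P_{d|b}Y_d}{\mu_d(\theta^k)},\qquad \theta^0>0. \tag{1}$$

**Definition 1** *A problem is* regular *if $[P_{d|b}]$ has full column rank and no zero row, all $Y_d>0$, and the ML image $\hat\theta$ is strictly positive. It is* noiseless *if $Y_d=\mu_d(\hat\theta)$ for all $d$. The initial image is* close *if $1/2\le\theta^0_b/\hat\theta_b\le2$ for all $b$.*

For a regular problem define the weights
$$\omega(b,d)=Y_dP_{d|b}\hat\theta_b/\mu_d(\hat\theta).$$
They sum over $b$ to $Y_d$. Since $\nabla\mathcal L(\hat\theta)=0$, they sum over $d$ to $\omega_b=P_b\hat\theta_b$. Let $N=\sum_dY_d$ and $\pi_b=\omega_b/N$. Means $E$, inner products and norms $\|f\|_r=(E|f|^r)^{1/r}$ use the weights $\pi_b$ on pixels and $Y_d/N$ on detectors. We write $\|\cdot\|=\|\cdot\|_2$. The averaging operators
$$(Kf)(d)=\frac1{Y_d}\sum_b\omega(b,d)f(b),\qquad (K^*f)(b)=\frac1{\omega_b}\sum_d\omega(b,d)f(d)$$
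are adjoint contractions which preserve positivity, constants and means.

In terms of $u^k=\theta^k/\hat\theta$, with operations taken componentwise, (1) reads
$$u^{k+1}=u^kw^k,\qquad w^k=K^*(1/Ku^k). \tag{2}$$
The Jacobian at $u=1$ is $I-K^*K$. It is similar to the matrix $[\mathbf B+\mathbf C]^{-1}\mathbf C$ of [7], and $\rho$ is its spectral radius. Hence, for $0<\lambda\le1$,
$$\rho\le1-\lambda\quad\Longleftrightarrow\quad\|Kf\|^2\ge\lambda\|f\|^2\ \text{ for all }f. \tag{3}$$

Conversely, take any non-negative array $\omega$ with positive margins and injective $K$. It comes from the regular noiseless problem with $\hat\theta_b=\omega_b$ and $P_{d|b}=\omega(b,d)/\omega_b$. Rational weights can be scaled to give integer counts without changing (2).

We measure the error by
$$v^k=-\ln u^k,\qquad H_k=E\,h(u^k),\qquad G_k=E\,h(Ku^k).$$
Here $N\|v^k\|^2=\sum_bP_b\hat\theta_b(\ln\theta^k_b-\ln\hat\theta_b)^2$ is the quantity in [7, Thm. 4]. Also $NH_k$ is the KL error $\sum_bP_b[\hat\theta_b\ln(\hat\theta_b/\theta_b^k)-\hat\theta_b+\theta^k_b]$, and $NG_k=\mathcal L(\hat\theta)-\mathcal L(\theta^k)$. In particular $G_k$ is non-increasing [5, 11].

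### II.b: Dissipation and Coercivity

Put $\xi^k=\ln Ku^k$ and $J^k=\ln w^k+K^*\xi^k$. By Jensen's inequality $J^k\ge0$, and (2) becomes
$$v^{k+1}-v^k=K^*\xi^k-J^k. \tag{4}$$
The first assertion of the next lemma is known [4, 13, 14].

**Lemma 1** *For a regular problem:*

1. *$\delta_k\stackrel{\rm def}{=}H_k-H_{k+1}=G_k+EJ^k\ge G_k$, and so $G_k\le H_0/(k+1)$.*
2. *If the initial image is close, then $H_0\le\|v^0\|^2\le1$ and $\|v^k\|^2\le4(k+1)\|v^0\|^2$.*

Proof: We have $\delta_k=Eu^k-1+E\ln w^k$ because $Eu^{k+1}=1$. Also $G_k=Eu^k-1-E\xi^k$. This gives Assertion 1.

For a close initial image, $H_0\le\|v^0\|^2$ because $h(e^{-x})\le x^2$ for $|x|\le1$. By (4), Lemma 7(b) and $\sum_jG_j\le H_0$,
$$\|v^k_+\|\le\|v^0\|+\sum_{j<k}\sqrt{2G_j}\le\|v^0\|+\sqrt{2kH_0},\qquad\|v^k_-\|^2\le2H_k\le2H_0 .$$
Assertion 2 follows. $\square$

Condition (3) is quadratic, whereas $h$ grows only linearly. The next lemma uses the positivity of $K$ to obtain a bound valid for every positive image.

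**Lemma 2** *Assume $\rho\le1-\lambda$. For $u>0$ put $G=Eh(Ku)$, $\Lambda=4/\lambda$ and $f_t=1-\min(u,t)$. Then:*

1. *$E(u-\Lambda)_+\le14G/\lambda$ and $\|f_\Lambda\|^2\le44G/\lambda^2$.*
2. *$\|Kf_{1+t}\|^2\le CG/(\lambda^2t)$ for $0<t\le\Lambda-1$.*
3. *$E[h(u);\,u\ge t]\le C\ln(1/t)\,G/\lambda^2$ for $0<t\le1/2$.*

Proof: Let $S=\{u>\tau\}$ with $\tau\ge\Lambda$. We have $K1_S\le1$ everywhere, and $K1_S\le Ku/\tau\le\lambda/2$ wherever $Ku\le2$. By (3),
$$\lambda E1_S\le\|K1_S\|^2\le\tfrac\lambda2E1_S+E[K1_S;\,Ku>2].$$
Integrating over $\tau\ge\Lambda$ and using Lemma 7(c) gives
$$\tfrac\lambda2E(u-\Lambda)_+\le E[Ku;\,Ku>2]\le7G.$$

Now let $t\ge1$. Where $Kf_t\ge0$, it is at most $(1-Ku)_++\min\{1,K(u-t)_+\}$. Where $Kf_t<0$, its absolute value is at most $\min(Ku,t)-1$. By Lemma 7(a),
$$\|Kf_t\|^2\le4tG+2E(u-t)_+ . \tag{5}$$
Taking $t=\Lambda$ and using (3) completes Assertion 1.

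For Assertion 2, insert $(u-1-t)_+\le(u-\Lambda)_++f_\Lambda^2/t$ in (5), and note that $1/\lambda\le4/(\lambda^2t)$. For Assertion 3, use $h(u)\le f_\Lambda^2/2+(u-\Lambda)_+$ where $u\ge1$, and Lemma 7(d) where $t\le u<1$. $\square$

## III. A DIMENSION-FREE UPPER BOUND

**Theorem 1** *Assume: i) the problem is regular; ii) $\rho\le1-\lambda$ with $0<\lambda\le1$. For any positive initial image put $E_0=H_0+\|v^0\|^2$. Then for all $k\ge1$:*

1. *$H_k\le CE_0\,k^{-c\lambda^{2/3}}$;*
2. *$G_k\le CE_0\,k^{-1-c\lambda^{2/3}}$.*

Proof of Theorem 1:

Fix $k\ge1$ and define $f_t$ as in Lemma 2 with $u=u^k$. We test each earlier step against a truncation of the error at time $k$. For $0\le j<k$ put
$$t_j=\lambda^{-2/3}\Big(\frac{j+1}k\Big)^{1/3}\le\Lambda-1,\qquad F_j=f_{1+t_j}\ge-t_j .$$
Lemma 7(b) gives the pointwise bound
$$(KF_j)\,\xi^j\le|KF_j|\sqrt{2h(Ku^j)}+t_jh(Ku^j).$$
Also $-\langle F_j,J^j\rangle\le t_jEJ^j$. By (4) and Lemmas 1 and 2,
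$$\langle F_j,v^{j+1}-v^j\rangle\le\|KF_j\|\sqrt{2G_j}+t_j\delta_j\le2t_j\delta_j+\frac{CG_k}{\lambda^2t_j^2}.$$
Now $\sum_j\lambda^{-2}t_j^{-2}\le3k\lambda^{-2/3}\le4\sum_jt_j$, and $G_k\le\delta_j$. Summation by parts therefore gives
$$\langle F_{k-1},v^k\rangle\le C\sum_{j<k}t_j\delta_j+\langle F_0,v^0\rangle+\sum_{j=1}^{k-1}\langle F_{j-1}-F_j,\ln u^j\rangle . \tag{6}$$

On the left of (6), $F_{k-1}$ and $v^k$ have the same sign, and $(1-x)\ln(1/x)\ge h(x)$. Hence, by Lemma 2,
$$\langle F_{k-1},v^k\rangle\ge E[h(u^k);\,u^k<1]\ge H_k-CG_k/\lambda^2 .$$
On the right of (6), $|F_0|\le|f_\Lambda|$ and
$$0\le F_{j-1}-F_j\le(t_j-t_{j-1})1_{\{u^k>1+t_{j-1}\}}\le\Big(\frac{t_j}{t_{j-1}}-1\Big)|f_\Lambda|\le\frac{|f_\Lambda|}{3j}.$$
Lemmas 2 and 7(b) give $\|f_\Lambda\|\le C\sqrt{G_k}/\lambda$ and $\|(\ln u^j)_+\|\le C\sqrt{G_j}/\lambda$. Since $G_j\le H_0/(j+1)$, the last two terms of (6) total at most $C\lambda^{-2}E_0k^{-1/2}$. We have shown that
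$$k^{1/3}H_k\le\kappa\sum_{j<k}(j+1)^{1/3}\delta_j+C\lambda^{-2}E_0k^{-1/6},\qquad\kappa=C_1\lambda^{-2/3}, \tag{7}$$
for an absolute constant $C_1\ge1$.

To solve (7), define
$$U_k=k^{1/3}H_k+\sum_{j<k}(j+1)^{1/3}\delta_j,\qquad\beta=\frac1{3(1+\kappa)} .$$
Then $U_{k+1}-U_k=[(k+1)^{1/3}-k^{1/3}]H_k\le k^{1/3}H_k/(3k)$. Inequality (7) says that $(1+\kappa)k^{1/3}H_k\le\kappa U_k+C\lambda^{-2}E_0k^{-1/6}$. Therefore
$$U_{k+1}\le\Big(1+\frac{1/3-\beta}k\Big)U_k+C\lambda^{-2}E_0k^{-7/6}.$$
Start this recursion at $k_0=\lceil\lambda^{-4}\rceil$. There $U_{k_0}\le k_0^{1/3}H_0$ and $\lambda^{-2}\sum_{k\ge k_0}k^{-7/6}\le7k_0^{1/3}$. For $k\ge k_0$ we obtain $U_k\le CE_0k_0^{1/3}(k/k_0)^{1/3-\beta}$, and so
$$H_k\le CE_0(k_0/k)^\beta .$$
This also holds for $k<k_0$, since $H_k\le H_0$. As $c\lambda^{2/3}\le\beta\le\lambda^{2/3}$, the factor $k_0^\beta$ is bounded by an absolute constant. This proves Assertion 1. Assertion 2 follows from $(k/2)G_k\le H_{\lceil k/2\rceil}$. $\square$

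## IV. A MATCHING EXAMPLE

### IV.a: The System

Let $n\ge1$ and $L$ be integers, and set
$$\Gamma=10^6,\quad q=\frac1{8\Gamma},\quad y_j=q^j,\quad\epsilon=\frac1L,\quad g=100\,\Gamma\epsilon^2,\quad\ell=\ln\frac1\epsilon .$$
Throughout this section $L$ exceeds a sufficiently large absolute constant, which does not depend on $n$. Let $\phi_0=1-g$, let $\phi_1=\dots=\phi_{L-1}=1$, and let $\phi_i=0$ for all other integers $i$.

There are $3n+5$ pixels: $s$, $s'$, and $z_j,a_j,a'_j$ for $0\le j\le n$. The shared detectors are $d_*$ and $d_i,d'_i$ for $0\le i\le n$. Each of $s$, $a_j$, $a'_j$ also has a *private* detector, which sees no other pixel. The weights $\omega(b,d)$ are as follows, and all others are zero.

| pixel | shared detectors | private detector |
|---|---|---|
| $s'$ | $\epsilon^{-3}$ on $d_*$ | none |
| $s$ | $\epsilon^{-3}$ on $d_*$; $10y_i$ on each $d_i$; $\Gamma\epsilon y_i$ on each $d_i'$ | $100$ |
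| $z_j$ | $y_j$ on $d_j$; $\epsilon y_j$ on $d_j'$ | none |
| $a_j$ | $\epsilon^2\phi_{i-j}y_i$ on each $d_i$ | $\epsilon^6y_j$ |
| $a_j'$ | $\epsilon^4y_j$ on $d_j'$ | $\epsilon^7y_j$ |

The initial image is $u^0(s)=3/2$, $u^0(s')=1/2$, and $u^0=1$ elsewhere. It is close.

Informally, $s$ first overfills the detectors $d_i,d_i'$ and drives every $z_i$ towards zero. When $s$ relaxes, the light pixels $a_j$ absorb the missing counts. Because $\phi_0<1$, pixel $a_j$ underfills $d_j$ relative to the later detectors. Thus $z_j$ recovers only by pushing $z_{j+1},z_{j+2},\dots$ further down. The pixels $a_j'$ and detectors $d_j'$ improve $\rho$ without disturbing this process.

We write $D_*,D_i,D_i'$ for the values of $Ku^k$ at $d_*,d_i,d_i'$, and we put $\bar H_k=NH_k$ and $\bar G_k=NG_k$. The table gives
$$2\epsilon^{-3}\le N\le3\epsilon^{-3},\qquad11y_i\le Y_{d_i}\le11.1y_i,\qquad Y_{d_i'}=(\Gamma+1+\epsilon^3)\epsilon y_i .$$
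Pixel $s$ has at least $0.9$ of the weight of each $d_i$ and $d_i'$. Its total weight outside $d_*$ is at most $111$.

### IV.b: The Asymptotic Rate

**Lemma 3** *There is an absolute constant $c_1>0$ such that $\|Kf\|^2\ge c_1\epsilon^3\|f\|^2$ for all $f$. Hence the table defines a regular noiseless problem with $\rho\le1-c_1\epsilon^3$.*

Proof: Let $Q=\sum_dY_d(Kf)(d)^2$. The private detectors and $d_*$ give
$$f(s)^2+f(s')^2\le CQ,\qquad\sum_j\epsilon^7y_jf(a_j')^2\le Q.$$
The detectors $d_j'$ give $\sum_j\epsilon y_j[f(z_j)+\epsilon^3f(a_j')+\Gamma f(s)]^2\le CQ$. Hence
$$\sum_jy_jf(z_j)^2\le CQ/\epsilon.$$
Put $x_j=f(a_j)$ and $(\Phi x)_i=\sum_j\phi_{i-j}x_j$. The detectors $d_i$ give $\sum_iy_i[f(z_i)+\epsilon^2(\Phi x)_i+10f(s)]^2\le CQ$. Hence $\sum_iy_i(\Phi x)_i^2\le CQ/\epsilon^5$.

In the Euclidean norm with weights $y_i$, the shift $(x_i)\mapsto(x_{i-1})$, with $x_{-1}=0$, has norm at most $\sqrt q$. So $\Phi$ is bounded below by $1-g-\sqrt q/(1-\sqrt q)\ge1/2$, and
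$$\sum_j\epsilon^2y_jf(a_j)^2\le CQ/\epsilon^3.$$
The total weights of $s,s',z_j,a_j,a_j'$ are at most twice $\epsilon^{-3},\epsilon^{-3},y_j,\epsilon^2y_j,\epsilon^4y_j$, respectively. Thus $\sum_b\omega_bf(b)^2\le CQ/\epsilon^3$. $\square$

### IV.c: Three Properties of the Iterates

The first lemma gives bounds valid at all times and describes the initial phase.

**Lemma 4** *Let $T=\lfloor\epsilon^{-3}/400\rfloor$.*

1. *For all $k$ and $j$ we have $u^k(s),\,u^k(s'),\,D_j'\ge1/4$ and $u^k(z_j)\le12$. Both $u^k(a_j)$ and $u^k(a_j')$ lie in $[\epsilon^5,\epsilon^{-5}]$.*
2. *$\bar H_0\le\epsilon^{-3}$, and $v^T(z_j)\ge T/10$ for all $j$.*

Proof: Initially $D_*=1$. Convexity of $h$ gives $\bar G_k\le\bar G_0\le111\,h(3/2)<11$. The private detector of $s$ then forces $h(u^k(s))<0.11$, so $0.5\le u^k(s)\le1.6$. The detector $d_*$ forces $u^k(s)+u^k(s')=2D_*\ge1.98$. The bounds on $u^k(s)$, $u^k(s')$ and $D_j'$ follow.

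By (2),
$$\omega_bu^{k+1}(b)=\sum_d\omega(b,d)\,u^k(b)/(Ku^k)(d).$$
Each non-zero term is at most $Y_d$, and the term of a private detector equals its weight. This gives the remaining bounds in Assertion 1.

Next, $\bar H_0=\omega_sh(3/2)+\omega_{s'}h(1/2)\le\epsilon^{-3}$. We have $w^k(s')=1/D_*$ and $w^k(s)\ge(1-111\epsilon^3)/D_*$. For $k\le T$ it follows that $u^k(s)/u^k(s')\ge3(1-111/400)\ge2$, and so $u^k(s)\ge1.32$. Then all $D_j$ and $D_j'$ are at least $1.18>e^{0.1}$, which gives $w^k(z_j)\le e^{-0.1}$. $\square$

The second lemma shows that the likelihood gap cannot be small until $z_j$ has recovered.

**Lemma 5** *If $0\le j<n$ and $\bar G_k\le\Gamma\epsilon^4y_j$, then $u^k(z_j)\ge\epsilon^2$.*

Proof: Write $e=u^k-1>-1$, and set $e(a_l)=0$ for $l<0$. Define
$$R_i=\frac{Y_{d_i}}{y_i}(D_i-1)=e(z_i)+\epsilon^2\sum_l\phi_{i-l}e(a_l)+10e(s).$$
For $i=j,j+1$ the hypothesis gives $h(D_i)\le\Gamma\epsilon^4/(11q)\le\Gamma^2\epsilon^4$. By Lemma 7(a), $|D_i-1|\le2\Gamma\epsilon^2$, so $|R_i|\le23\Gamma\epsilon^2$.

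Put $X=10e(s)+\epsilon^2\sum_{l=j-L+1}^{j-1}e(a_l)$. The term $e(a_j)$ cancels in $R_j-(1-g)R_{j+1}$, leaving
$$\begin{aligned}u^k(z_j)={}&1+(1-g)e(z_{j+1})-gX+R_j-(1-g)R_{j+1}\\&+(1-g)^2\epsilon^2e(a_{j+1})-(1-g)\epsilon^2e(a_{j-L+1}).\end{aligned} \tag{8}$$
The private detectors give
$$100\,h(u^k(s))\le\Gamma\epsilon^4,\qquad\epsilon^2\sum_{0\le l<j}h(u^k(a_l))\le\Gamma q=\tfrac18 .$$
If $j\ge L-1$ they also give $h(u^k(a_{j-L+1}))\le\Gamma L^2q^{L-1}\le1/2$. By Lemma 7(a,c), $X\le C\epsilon^2+\epsilon+1/4\le1/2$ and $e(a_{j-L+1})\le2$. Since $1+(1-g)e(z_{j+1})\ge g$, equation (8) yields
$$u^k(z_j)\ge g/2-46\Gamma\epsilon^2-3\epsilon^2\ge\epsilon^2 .\qquad\square$$

The third lemma is an approximate conservation law. For $0\le j\le n$ define
$$W_j(k)=\sum_{i=j}^n\psi_{ij}\,\omega_{z_i}v^k(z_i),\qquad\psi_{ij}=\begin{cases}1-g,&L\text{ divides }i-j,\\1,&\text{otherwise.}\end{cases}$$

**Lemma 6** *Let $k\le k'$, and assume $\bar G_t\ge\Gamma\epsilon^4y_j$ for $k\le t<k'$. Then*
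$$W_j(k)-W_j(k')\le\frac{26}\Gamma(\bar H_k-\bar H_{k'})+20\ell y_j .$$

Proof: Consider one step $t$, and write $w=w^t$. Since
$$w(z_i)=\frac1{D_i}\Big[1+\frac\epsilon{1+\epsilon}\Big(\frac{D_i}{D_i'}-1\Big)\Big],$$
the inequality $\ln(1+x)\le x$ gives
$$\omega_{z_i}\ln w(z_i)\le-y_i\ln D_i-\epsilon y_i\ln D_i'+\epsilon y_ih(D_i/D_i'). \tag{9}$$
We have $D_i'\ge1/4$ and $\epsilon y_i\le\min(Y_{d_i},Y_{d_i'})/\Gamma$. By Lemma 7(e), the last terms in (9) sum over $i$ to at most $23\bar G_t/\Gamma$.

Let $b$ be one of the pixels $a_l,a_l'$. Let $\eta_b$ be its private weight, and put $\omega_b'=\omega_b-\eta_b$. Drop the private term from $w(b)$, and apply Jensen's inequality and $\omega_b'\ln(\omega_b/\omega_b')\le\eta_b$. This gives
$$-\sum_{d\text{ shared}}\omega(b,d)\ln(Ku^t)(d)\le\omega_b'\ln w(b)+\eta_b. \tag{10}$$

Let $I=\{j,j+L,j+2L,\dots\}\cap[0,n]$. Then $\sum_{l\in I}\omega(a_l,d_i)$ equals $\epsilon^2\psi_{ij}y_i$ for $i\ge j$ and is zero for $i<j$. Multiply (9) by $\psi_{ij}$ and sum over $i\ge j$. Bound the logarithms by (10), with coefficient $\epsilon^{-2}$ for $a_l$, $l\in I$, and coefficient $\epsilon^{-3}\psi_{ij}$ for $a_i'$, $i\ge j$. The result is
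$$W_j(t)-W_j(t+1)\le\sum_{l\in I}\epsilon^{-2}\omega'_{a_l}\ln w(a_l)+\sum_{i\ge j}\psi_{ij}\epsilon y_i\ln w(a_i')+3\epsilon^4y_j+\frac{23}\Gamma\bar G_t .$$
The last two terms total at most $26\bar G_t/\Gamma\le26(\bar H_t-\bar H_{t+1})/\Gamma$. The coefficients of the logarithms are positive and total at most $2y_j$. On summing over $t$, each logarithm telescopes to $\ln[u^{k'}(b)/u^k(b)]$, which is at most $10\ell$ by Lemma 4. $\square$

### IV.d: The Cascade

For $0\le j\le n$ let $\tau_j$ be the first $k\ge T$ with $\bar G_k\le\Gamma\epsilon^4y_j$. These times are finite by Lemma 1, and they are non-decreasing in $j$.

We compare $W_j$ with $\bar H$ in both directions. Since $h(u)\ge\max(0,-\ln u-1)$,
$$\bar H_k\ge W_j(k)-2y_j\qquad\text{for all }k. \tag{11}$$
Now let $1\le j\le n$ and $k=\tau_{j-1}$. By Lemmas 4 and 5, every pixel other than $z_j,\dots,z_n$ has $u^k\ge\epsilon^5$. Apply Assertion 3 of Lemma 2 with $\lambda=c_1\epsilon^3$. It shows that these pixels contribute at most $C\ell\epsilon^{-6}\bar G_k\le C\ell\epsilon^{-2}y_j$ to $\bar H_k$. On the remaining pixels $h(u^k)\le v^k+11$. Therefore
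$$(1-g)\bar H_{\tau_{j-1}}\le W_j(\tau_{j-1})+C\ell\epsilon^{-2}y_j. \tag{12}$$

Lemma 4 gives $W_0(T)\ge2\cdot10^{-4}\epsilon^{-3}$ and $\bar H_0\le\epsilon^{-3}$. Lemma 6 on the interval $[T,\tau_0]$, together with (11), then gives
$$\bar H_{\tau_0}\ge10^{-4}\epsilon^{-3}.$$
For $j\ge1$ apply Lemma 6 on $[\tau_{j-1},\tau_j]$. With (11) and (12) it yields
$$(1-g)\bar H_{\tau_{j-1}}-\bar H_{\tau_j}\le\tfrac12(\bar H_{\tau_{j-1}}-\bar H_{\tau_j})+C\ell\epsilon^{-2}q^j .$$
Thus $\bar H_{\tau_j}\ge(1-2g)\bar H_{\tau_{j-1}}-C\ell\epsilon^{-2}q^j$. Since $q/(1-2g)\le1/2$ and $\epsilon\ell$ is small, induction gives
$$\bar H_{\tau_j}\ge(1-2g)^j\big(10^{-4}\epsilon^{-3}-C\ell\epsilon^{-2}\big)\ge c(1-2g)^j\epsilon^{-3}.$$

Put $k_*=\tau_{n-1}$. The sum $W_n$ involves only the pixel $z_n$. Using (12) with $j=n$ and dividing by $N$, we obtain
$$H_{k_*}\ge c(1-2g)^n,\qquad\pi_{z_n}v^{k_*}(z_n)\ge c(1-2g)^n,\qquad\tfrac13\epsilon^3q^n\le\pi_{z_n}\le\epsilon^3q^n. \tag{13}$$
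Consequently, for $r\ge1$,
$$\|v^{k_*}\|_r\ge c(1-2g)^n(\epsilon^3q^n)^{1/r-1}. \tag{14}$$
Comparing (14) for $r=2$ with Assertion 2 of Lemma 1, and using that $\epsilon$ is small, we find
$$k_*\ge\big[(1-2g)^2/q\big]^n\ge2^n. \tag{15}$$

Finally, given a small $\lambda$, choose $L=\lfloor(c_1/\lambda)^{1/3}\rfloor$. Then
$$\lambda\le c_1\epsilon^3\le8\lambda,\qquad\rho\le1-\lambda,\qquad g\le C\lambda^{2/3}. \tag{16}$$
These estimates give the counterpart of Theorem 1.

**Theorem 2** *There is an absolute constant $\lambda_0\in(0,1/2]$ such that the following hold for $0<\lambda\le\lambda_0$.*

1. *For every $k\ge1$ there is a regular noiseless problem with $\rho\le1-\lambda$, at most $3\log_2k+8$ pixels, and a close initial image, for which*
$$H_k\ge c\,k^{-C\lambda^{2/3}}.$$
2. *For infinitely many $k$ there is such a problem for which $G_k\ge c\lambda^3k^{-1-C\lambda^{2/3}}$.*

Proof of Theorem 2:

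Take $n=\max(1,\lceil\log_2k\rceil)$. Then $k\le k_*$ by (15), so $H_k\ge H_{k_*}$. Assertion 1 follows from (13) and (16).

For Assertion 2 take any $n$, and let $k=k_*$. By (13), $u^k(z_n)\le1/2$. Lemma 2 then gives $G_k\ge\lambda^2\pi_{z_n}/176\ge c\lambda^3q^n$. By (15), $q^n\ge k^{-1-Cg}$, and $k\to\infty$ with $n$. $\square$

Let $\lambda\le\lambda_0$, and let $\delta$ be below a suitable absolute constant. Theorems 1 and 2 show that $\delta^{-\Theta(\lambda^{-2/3})}$ iterations are necessary and sufficient to guarantee $H_k\le\delta$ on all regular problems with $\rho\le1-\lambda$ and a close initial image.

## V. APPLICATIONS TO CONVERGENCE IN NORM

The example above has pixels of very different weights. We now consider problems in which all pixels are comparable.

**Definition 2** *$\mathcal F(p,\lambda)$ is the class of regular problems with at most $p$ pixels, any number of detectors, $\rho\le1-\lambda$, all $P_b\in[1/2,1]$, and a uniform close initial image $\theta^0\ne\hat\theta$.*

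Lemma 8 (Appendix B) converts the example into a problem of this kind. It preserves the bound on $\rho$ and every norm $\|v^k\|_r$. Since $N\le3\epsilon^{-3}$ and $\min_b\omega_bu^0(b)\ge\epsilon^4q^n$, the converted example has at most
$$9\epsilon^{-7}q^{-n}\ \text{ pixels.} \tag{17}$$

### V.a: The Onset of Monotone Convergence

Let $M\ge0$ be the least integer such that $\|v^{k+1}\|\le\|v^k\|$ for all $k\ge M$. Any index for which the conclusion of [7, Thm. 4] holds is at least $M$. Let $A=\sup_k\|v^k\|/\|v^0\|$ be the largest growth of the norm.

**Theorem 3** *Let $0<\lambda\le\lambda_0$ and $p\ge1$. With suprema taken over $\mathcal F(p,\lambda)$,*
$$c\lambda^3\,p^{1-C\lambda^{2/3}}\ \le\ \sup A^2\ \le\ 4\sup\,(M+1)\ \le\ C\lambda^{-4}\,p^{1-c\lambda^{2/3}} .$$
*The lower bound already holds over noiseless problems. Moreover, every problem in the class satisfies $\|v^{k+1}\|^2\le(1-\lambda)\|v^k\|^2$ once $k$ exceeds the right-hand side.*

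Proof of Theorem 3:

For the first inequality take the largest $n\ge1$ with $9\epsilon^{-7}q^{-n}\le p$. Then $q^{-n}\ge c\epsilon^7p$ and $(1-2g)^{2n}\ge p^{-Cg}$. Since $\|v^0\|\le1$, relations (14), (16) and (17) give
$$A^2\ge c\epsilon^4p^{1-Cg}\ge c\lambda^3p^{1-C\lambda^{2/3}}.$$
If no such $n$ exists, then $\lambda^3p\le C$. A one-pixel problem, which has $A=1$, then suffices.

The supremum of $\|v^k\|$ is attained at some $k\le M$. The second inequality therefore follows from Lemma 1.

For the third inequality we quantify the local argument of [7]. A random variable with $|Z|\le1$ satisfies $0\le\ln Ee^Z-EZ\le EZ^2$. Suppose $\|v^k\|_\infty\le1$, and drop the index $k$. Then $\|\xi\|_\infty\le\|v\|_\infty$. Applying the inequality to the averages $K$ and $K^*$ gives
$$|\xi+Kv|\le K(v^2),\qquad0\le J\le K^*(\xi^2).$$
Hence $\|\xi+Kv\|\le\|v\|_\infty\|v\|$, $\|\xi\|\le2\|v\|$ and $\|J\|\le2\|v\|_\infty\|v\|$. By (4),
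$$\|v^{k+1}\|=\|(I-K^*K)v+K^*(\xi+Kv)-J\|\le(1-\lambda+3\|v\|_\infty)\|v\| .$$
If $\|v^k\|_\infty\le\lambda/12$, the square of this factor is at most $(1-3\lambda/4)^2\le1-\lambda$.

In $\mathcal F(p,\lambda)$ every $\pi_b$ is at least $1/(8p)$. Lemma 2 therefore gives $\|f_\Lambda\|_\infty^2\le352\,pG_k/\lambda^2$ for $u=u^k$. So $\|v^k\|_\infty\le\lambda/12$ as soon as $G_k\le c\lambda^4/p$. Let $\beta=c\lambda^{2/3}\le1$ be the exponent in Theorem 1. The condition on $G_k$ holds for all $k\ge(Cp/\lambda^4)^{1/(1+\beta)}$, and this threshold is at most $C\lambda^{-4}p^{1-\beta/2}$. $\square$

### V.b: Other Norms on the Logarithm of the Image

**Theorem 4** *Let $0<\lambda\le\lambda_0$. The supremum of $\|v^k\|_r$ over all $k$, all $p$, and all problems in $\mathcal F(p,\lambda)$ is finite for $1\le r\le1+c\lambda^{2/3}$. It is infinite for $r\ge1+C\lambda^{2/3}$.*

Proof of Theorem 4:

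Let $\beta$ be as in the preceding proof, and let $k\ge1$. Lemma 7(b) and Theorem 1 give $\|v^k\|_1\le H_k+\sqrt{2H_k}\le Ck^{-\beta/2}$. For $1\le r\le2$, Hölder's inequality and Lemma 1 give
$$\|v^k\|_r^r\le\|v^k\|_1^{2-r}\|v^k\|^{2(r-1)}\le Ck^{(r-1)-(2-r)\beta/2}.$$
This is bounded when $r-1\le\beta/4$.

If $r\ge1+C\lambda^{2/3}$, then $(1-2g)q^{1/r-1}>1$ by (16). The right side of (14) then tends to infinity with $n$. $\square$

## VI. CONCLUSION

The restriction to the final iterations in the PET theorem of Hero and Fessler is essential. Even with $\rho$ fixed near one and a uniform start within a factor two of the ML image, those iterations may begin only after nearly $p$ steps. Before then the norm may grow by nearly $\sqrt p$. Uniformly over problem sizes, $\rho$ guarantees a power law for the KL error with exponent of order $(1-\rho)^{2/3}$, and as $\rho\to1$ this order is best possible.

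The constants in the upper and lower exponents do not match, and the value of $\lambda_0$ given by the proof is very small. The examples are not built from line integrals, and their uniform-start versions use very many detectors. Realistic scanners may behave much better, but a proof of this must use more about the system matrix than non-negativity and the value of $\rho$.

## APPENDICES

### A. Scalar Inequalities

**Lemma 7** *For $x>0$:*

*(a) $\dfrac{(x-1)^2}{2\max(1,x)}\le h(x)\le\dfrac{(x-1)^2}{2\min(1,x)}$.*

*(b) $(\ln x)_+\le\sqrt{2h(x)}$ and $(\ln x)_-\le\sqrt{2h(x)}+h(x)$.*

*(c) $x-1\le1+2h(x)$, and $x\le7h(x)$ if $x\ge2$.*

*(d) $h(x)\le4\ln(1/t)(1-x)^2$ if $0<t\le1/2$ and $t\le x\le1$.*

*(e) $h(x/y)\le23[h(x)+h(y)]$ if $y\ge1/4$.*

Proof: Part (a) follows from $h(x)=\int_1^x(t-1)\,dt/t$. For (b), use $h(e^t)\ge t^2/2$ when $t\ge0$, and use $-\ln x=h(x)+1-x$ with (a) when $x<1$. For (c), note that $\ln x\le x/2$, that $h(x)/x$ increases for $x>1$, and that $h(2)>2/7$. For (d), use (a) if $x\ge1/2$, and $h(x)\le\ln(1/t)$ otherwise.

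For (e), put $\zeta=1/y-1\in(-1,3]$. Then
$$h(x/y)=h(x)+h(1/y)+(x-1)\zeta .$$
By (a), $h(y)+h(1/y)=(y-1)^2/y\le8h(y)$. Hence $h(1/y)\le7h(y)$ and $\zeta^2\le32h(y)$. If $x\le2$, then $(x-1)\zeta\le[(x-1)^2+\zeta^2]/2\le2h(x)+16h(y)$. If $x>2$, then $(x-1)\zeta\le3x\le21h(x)$. $\square$

### B. Splitting Pixels

**Lemma 8** *Let the weights $\omega$ satisfy (3), and let $1/2\le u^0\le3/2$. Put $t=\min_b\omega_bu^0(b)$. Then there is a regular noiseless problem with at most $3N/t$ pixels, $\rho\le1-\lambda$, all $P_b\in[1/2,1]$, and a uniform close initial image, in which every $u^k$ has the same distribution under $\pi$ as in the original problem.*

Proof: Replace pixel $b$ by $n_b=\lceil\omega_bu^0(b)/t\rceil$ copies $(b,i)$. Since $n_b\le2\omega_bu^0(b)/t$, there are at most $3N/t$ copies in all. Let $\iota=(\iota_b)_b$ range over the $\Pi=\prod_bn_b$ ways of choosing one copy of each pixel. Replace detector $d$ by the detectors $(d,\iota)$, with weights
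$$\tilde\omega\big((b,i),(d,\iota)\big)=\omega(b,d)\,1_{\{\iota_b=i\}}/\Pi .$$
Copy $(b,i)$ has total weight $\omega_b/n_b$, and
$$(\tilde Kf)(d,\iota)=Y_d^{-1}\sum_b\omega(b,d)f(b,\iota_b).$$
Start each copy at $u^0(b)$. By (2) it then equals $u^k(b)$ at every time $k$, so the distribution of $u^k$ is unchanged.

For a function $f$ on the copies, let $\bar f(b)$ and $V_b$ be its mean and variance over the copies of $b$. The coordinates of a uniformly chosen $\iota$ are independent. Applying (3) to $\bar f$ and to each indicator $1_{\{b\}}$, we get
$$\|\tilde Kf\|^2=\|K\bar f\|^2+\sum_b\|K1_{\{b\}}\|^2V_b\ge\lambda\Big(\|\bar f\|^2+\sum_b\pi_bV_b\Big)=\lambda\|f\|^2 .$$

Finally, set $\hat\theta_{(b,i)}=t/u^0(b)$, and obtain the system matrix by dividing the weights of each copy by $\hat\theta_{(b,i)}$. Take the noiseless counts. The initial image is the constant $t$, and the detection probability of $(b,i)$ is $\omega_bu^0(b)/(tn_b)\in[1/2,1]$. $\square$
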